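# Spatial Random Sampling: A Coupon-Collector Proof of the Spanning Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmani and Atia stated a bound on the number of randomly sampled columns needed to span data lying in a union of subspaces, for both index sampling and spatial sampling. The available analysis uses matrix coherence and applies to index sampling. This paper proves the bound for both samplers by splitting each cluster into groups and applying one union bound, with no coherence estimate or matrix concentration. The sample size and the failure probability both improve. For spatial sampling, the only further ingredient is that no column dominates its cluster. This holds once the cluster populations exceed a threshold depending only on the subspace dimension. We also show that the original bound is false for any subexponential threshold.

## I. Introduction

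A small set of columns can stand in for a large low rank matrix if it spans the same column space. Two randomized tools for choosing such a set were compared in [1]. Random Index Sampling (RIS) draws columns uniformly. Spatial Random Sampling (SRS) draws a standard Gaussian vector $\phi$ and returns the normalized column $x$ that maximizes $|\phi\cdot x|$. The main guarantee [1, Lemma 4] bounds the number of draws that either tool needs when the data lies in a union of subspaces.

The arXiv version of [1] states this guarantee without proof. Its RIS case appears in [2, Lemma 8], where the analysis rests on the coherence of a random row space and on uniform sampling from incoherent matrices. That route does not cover SRS, which is not uniform within a cluster. We know of no earlier proof of the SRS case.

Our proof uses the fact that any $d$ generic points of a $d$-dimensional subspace span it. It therefore suffices to split each cluster into $d$ groups and hit every group. The union bound is the classical one for the coupon collector. Damle and Sun [3, Theorem 2.3] applied it to individual extreme points found by random linear functions, and we apply it to groups of points. The covering argument that bounds the size of a Voronoi cell is also standard; see, for instance, [4, Lemma S.15].

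For notation, bold letters denote matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\mathbb P_\phi$ denotes probability over $\phi$ with the data fixed. The letter $C$ denotes positive constants that depend only on $d$ and may change between occurrences.

## II. Proposed Proof

### A. Data model and main result

**Assumption 1.** The columns of $\mathbf D\in\mathbb R^{N_1\times N_2}$ form $s$ clusters. Cluster $i$ has $n_i$ columns in a subspace $V_i$ of dimension $d=r/s$, where $r\le N_1$. The subspaces are independent and uniformly distributed. Given the subspaces, the normalized columns are independent and uniform on their respective unit spheres.

Normalization affects neither the samplers nor the spans, so we take all columns to have unit norm. If every $n_i\ge d$, then almost surely $\mathbf D$ has rank $r$ and any $d$ columns of cluster $i$ span $V_i$.

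Sampling is with replacement. Given the data, the *weight* $\mu(x)$ of a column is the probability that one draw returns it. Let $p_i$ be the total weight of cluster $i$, and let $p_{\min}=\min_i p_i$. For RIS, $p_i=n_i/N_2$. For SRS, $p_i$ is the normalized area of the region in [1, Definition 1], so it depends on the data, and the number of draws $n$ may do so too.

The guarantee in [1] assumes $\min_i n_i\gg d$ and

$$
n\ge\frac{\xi_{\max}}{p_{\min}}\Big(2+\frac{3}{\xi_{\min}}\log\frac{2s}{\delta}\Big). \tag{1}
$$

Here $\xi_{\max}=10c\max(d,\log\max_i n_i)\log(2r/\delta)$ for a constant $c$, and $\xi_{\min}$ is defined likewise with $\min_i n_i$. The conclusion is that the sample spans the column space with probability at least $1-2\delta-2\sum_i n_i^{-3}$.

**Theorem 1.** *For each $d$ there is an integer $n_0(d)\ge d$ with the following property. Suppose Assumption 1 holds, with $\min_i n_i\ge d$ for RIS and $\min_i n_i\ge n_0(d)$ for SRS. If $0<\delta<1$ and*

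$$
n\ge\frac{2d}{p_{\min}}\log\frac r\delta, \tag{2}
$$

*then the sample spans the column space of $\mathbf D$ with probability at least $1-\delta$ for RIS, and at least $1-\delta-\sum_i n_i^{-3}$ for SRS.*

Condition (1) implies (2) for every $c\ge1/10$, so Theorem 1 gives [1, Lemma 4]. It also makes the hypothesis $\min_i n_i\gg d$ precise. The threshold does not depend on $s$, $N_1$, $\delta$ or the ratios of the populations.

### B. Sample complexity analysis

The only property of SRS that we need is the following.

**Lemma 2.** *Suppose Assumption 1 holds, $d\ge2$, and $\min_j n_j\ge n_0(d)$. For each $i$, with probability at least $1-n_i^{-3}$, every column of cluster $i$ has SRS weight at most $p_i/(2d)$.*

*Proof of Theorem 1.* We split cluster $i$ into $d$ groups, each of weight at least $p_i/(2d)$. If $d=1$, use the whole cluster. For RIS, put at least $\lfloor n_i/d\rfloor\ge n_i/(2d)$ columns in each group.

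For SRS, the conclusion of Lemma 2 holds for all clusters except with probability $\sum_i n_i^{-3}$. Add columns to a group until its weight reaches $p_i/(2d)$, and then start a new group. Each completed group weighs less than $p_i/d$. After $d-1$ groups, the remaining columns weigh at least $p_i/d$ and form the last group.

There are $r$ groups in total. The probability that the sample misses one of them is at most

$$
r\exp\Big(-\frac{n\,p_{\min}}{2d}\Big)\le\delta .
$$

Otherwise the sample contains $d$ distinct columns of every cluster, and so spans every $V_i$. ∎

To prove Lemma 2, fix a cluster. Write $m$ for its population, $p$ for its weight, $V$ for its subspace and $\mathbf P$ for the orthogonal projector onto $V$. The index $k$ runs over the other clusters, with projectors $\mathbf P_k$. Set

$$
g=\mathbf P\phi,\qquad u=g/\|g\|,\qquad \epsilon=m^{-0.95/(d-1)} .
$$

Cover the unit sphere of $V$ by at most $C\epsilon^{1-d}$ caps of radius $\epsilon/2$. Each has measure at least $\epsilon^{d-1}/C$. Hence all of them contain a column, except with probability $Cm\exp(-m^{0.05}/C)$. We work on this event, on which every unit vector of $V$ is within $\epsilon$ of a column.

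The column $x$ of this cluster that best matches $\phi$ then satisfies $|u\cdot x|\ge1-\epsilon^2/2$. So a column $a$ of the cluster can be drawn only when $u$ is within $\epsilon$ of $\pm a$, which gives

$$
\mu(a)\le C\epsilon^{d-1}=Cm^{-0.95}. \tag{3}
$$

The same inequality gives $(\phi\cdot x)^2\ge(1-\epsilon^2)\|g\|^2$, and therefore

$$
p\ge\mathbb P_\phi\big[(1-\epsilon^2)\|g\|^2>\|\mathbf P_k\phi\|^2\ \text{ for all }k\big]. \tag{4}
$$

Let $m\to\infty$ with the subspaces fixed. The bound (3) tends to zero. The bound (4) increases to the Gaussian measure of an open set containing $V\setminus\{0\}$, which is positive. Thus $\mu(a)\le p/(2d)$ for large $m$.

This proves Lemma 2, and hence Theorem 1, for any given independent subspaces, with a threshold that may depend on them. The next subsection removes that dependence.

### C. A threshold that depends only on the dimension

*Completion of the proof of Lemma 2.* Throughout, $m$ exceeds a constant depending only on $d$. If $s=1$, then $p=1$ and (3) suffices.

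Otherwise, condition on $V$ and represent each $V_k$ as the column space of an $N_1\times d$ standard Gaussian matrix. Let $\mathbf G_1$ and $\mathbf G_2$ be its blocks of coordinates in $V$ and $V^\perp$, with $k$ suppressed. We may write $\phi=g+z$, where $z$ is independent of $g$ and standard Gaussian on the $(r-d)$-dimensional orthogonal complement of $V$ in the column space. The rest of $\phi$ does not affect the draw.

**Few clusters: $2\le s\le80d$.** We show that $p\ge m^{-0.8}/C$, which suffices by (3). Define

$$
\tau_k=\|(\mathbf I-\mathbf P)\mathbf P_k\|_F=\|(\mathbf I-\mathbf P_k)\mathbf P\|_F,\qquad
\theta=m^{-0.8/((d-1)(s-1))}.
$$

The two norms agree because both have square $d-\operatorname{tr}(\mathbf P\mathbf P_k)$.

We have $\|\mathbf G_2\|\le\tau_k(\|\mathbf G_1\|+\|\mathbf G_2\|)$. So $\tau_k<\theta$ forces every entry of $\mathbf G_2$ to be at most $2\theta\|\mathbf G_1\|$ in magnitude. There are at least $d^2(s-1)$ entries, and $d^2\ge4(d-1)$. Hence

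$$
\mathbb P[\tau_k<\theta]\le\mathbb E\,(2\theta\|\mathbf G_1\|)^{d^2(s-1)}\le Cm^{-3.2}.
$$

Assume that all $\tau_k\ge\theta$, and put $b_k=(\mathbf I-\mathbf P_k)g$. Since $z\perp g$,

$$
\|g\|^2-\|\mathbf P_k\phi\|^2=\|b_k\|^2+2\,z\cdot b_k-\|\mathbf P_kz\|^2. \tag{5}
$$

The Gaussian vector $b_k$ has variance at least $\tau_k^2/d$ in some direction. Thus, for a small $\alpha=\alpha(d)>0$, with probability at least $1/2$ we have $\|g\|\le1/\alpha$ and $\|b_k\|\ge\alpha\tau_k$ for all $k$.

Fix such a $g$. Choose orthonormal coordinates for $z$ so that the products $z\cdot b_k$ involve only the first $s-1$ coordinates. With probability at least $\theta^{s-1}/C$, these coordinates have norm at most $\alpha\theta/8$ and $\|z\|\le\alpha/2$. Each of the last two terms of (5) then has magnitude at most $\|b_k\|^2/4$. Since $\epsilon/\theta\to0$, the value of (5) is at least

$$
\alpha^2\theta^2/2>\epsilon^2\|g\|^2 .
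$$

Now (4) gives $p\ge\theta^{s-1}/C\ge m^{-0.8}/C$.

**Many clusters: $s>80d$.** Here the other subspaces are far from $V$, which lets us compare a column with its neighbors.

Let $t=\max_k\|\mathbf G_1\|/\sigma_{\min}(\mathbf G_2)$, where $\sigma_{\min}$ is the least singular value. We have $\sigma_{\min}(\mathbf G_2)^{-2}\le\operatorname{tr}\big[(\mathbf G_2^T\mathbf G_2)^{-1}\big]$. Each diagonal entry of this inverse is the reciprocal squared distance from a column to the span of the others. It is thus distributed as $1/\chi^2_\nu$, with $\nu=N_1-2d+1\ge s$.

Since $\mathbb E(\chi_\nu^2)^{-20d}\le(\nu-40d)^{-20d}$, we get $\mathbb E\,t^{40d}\le Cs^{1-20d}$. By Markov's inequality, $t\le\epsilon^{-0.1}/\log s$ except with probability $C\epsilon^{4d}\le Cm^{-3.8}$. Assume this bound.

Let $K$ consist of the columns of the other clusters and their negatives. Every $y\in K$ satisfies $\|\mathbf Py\|\le t\|(\mathbf I-\mathbf P)y\|$, so

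$$
\|\mathbf Py\|\le\frac{\epsilon^{-0.1}}{\log s},\qquad
1-\|\mathbf Py\|\ge\frac1{2(1+t^2)}\ge\frac{\epsilon^{0.2}}4 . \tag{6}
$$

For a column $x$ of our cluster, define

$$
E_x=\{\phi:\ \|u-x\|\le\epsilon,\ \ \phi\cdot x>\phi\cdot y\ \text{ for all }y\in K\}.
$$

On $E_x$ the draw comes from our cluster, and $\mu(x)\le2\,\mathbb P_\phi[E_x]$.

Fix a column $a$ of the cluster. Take $16d$ points spaced $5\epsilon$ apart along a great circle of $V$ starting at $a$, and a column $x$ within $\epsilon$ of each. The corresponding events $E_x$ are disjoint. It suffices to show that each satisfies

$$
\mathbb P_\phi[E_x]\ge\mathbb P_\phi[E_a]/4, \tag{7}
$$

because then $p\ge4d\,\mathbb P_\phi[E_a]\ge2d\,\mu(a)$.

Fix $u$ within $\epsilon$ of $a$, and put

$$
R=\|g\|,\qquad \gamma_y=u\cdot(a-y),\qquad H=\max_{y\in K}\frac{z\cdot y}{\gamma_y}.
$$

By (6), $\gamma_y\ge\epsilon^{0.2}/5$. Thus $H\ge0$, and $Ru+z\in E_a$ exactly when $R>H$.

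Let $\mathbf O$ be a rotation of $V$ taking $a$ to $x$, with $\|\mathbf O-\mathbf I\|=\|x-a\|\le C\epsilon$. Replacing $(u,a)$ by $(\mathbf Ou,x)$ changes $\gamma_y$ by at most $C\epsilon\|\mathbf Py\|\le\kappa\gamma_y$, where $\kappa=C\epsilon^{0.7}/\log s$. Therefore $R\,\mathbf Ou+z\in E_x$ whenever $(1-\kappa)R>H$.

A union bound on Gaussian tails gives $\max_k\|\mathbf P_kz\|^2\le C\log s$ with probability at least $1/2$. So $\mathbb P[H\le h]\ge1/2$ for $h^2=C\epsilon^{-0.4}\log s$. When $H\le h$, we have $H^2/(1-\kappa)^2\le H^2+1$, because $\kappa h^2\le C\epsilon^{0.3}$. Consequently,

$$
\begin{aligned}
\mathbb P[(1-\kappa)R>H]&\ge\mathbb P[R^2>H^2+1,\ H\le h]\\
&\ge e^{-1/2}\,\mathbb P[R>H,\ H\le h]\\
&\ge\tfrac12e^{-1/2}\,\mathbb P[R>H].
\end{aligned}
$$

The second step holds because $R^2\sim\chi^2_d$ is independent of $H$ and is the sum of an exponential variable of mean 2 and an independent variable. The third holds because $\mathbb P[R>H\mid H]$ decreases in $H$. Integrating over $u$ proves (7).

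In both cases the exceptional probability is at most $Cm^{-3.2}$, which is less than $m^{-3}$ for $m\ge n_0(d)$. ∎

### D. Why the clusters must be large

This subsection is not needed for Theorem 1. It shows that, for SRS, the hypothesis $n_i\gg d$ cannot mean that $n_i$ exceeds a multiple or a power of $d$.

**Lemma 3.** *There is a $\beta>0$ such that the following holds for every $c>0$ and all sufficiently large $d$. Take $s=2$, $N_1=r=2d$, $n_1=\lceil e^{\beta d}\rceil$, $n_2=\lceil e^{d^2}\rceil$ and $\delta=n_1^{-3}$. Then SRS, with the least $n$ satisfying (1), fails to span with probability greater than $2\delta+2\sum_in_i^{-3}$.*

*Proof.* We show that one column unusually far from $V_2$ takes almost all the weight of cluster 1. We use the standard bound that a coordinate of a uniform unit vector in $\mathbb R^\ell$ exceeds $v$ with probability at most $e^{-\ell v^2/2}$ [5, Lemma 2.2].

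For a unit vector $x$ at distance $\sigma$ from $V_2$, put

$$
q(x)=x\cdot\mathbf Jx=2\sigma^2-1,\qquad\mathbf J=\mathbf I-2\mathbf P_2 .
$$

Let $F(q)=\frac12\log\big(1+\sqrt{2/(1+q)}\big)$. Since $F'(0)<0$, we can fix $0<\eta\le1/64$ with $F(2.5\eta)-F(3\eta)>2\eta^2$. Set $\beta=1.9\eta^2$.

*One distant column.* Let $x_1,\dots,x_{n_1}$ be the first cluster. For $x$ uniform on the sphere of $\mathbb R^{2d}$, the density of $q(x)$ is proportional to $(1-q^2)^{d/2-1}$. Thus, for large $d$,

$$
\mathbb P[q(x)>3\eta]\ge e^{-5\eta^2d},\qquad\mathbb P[q(x)>2\eta]\le e^{-2\eta^2d+o(d)} .
$$

Condition on $x_1$ and $V_2$. For $j\ge2$, write $x_j=\rho x_1+\sqrt{1-\rho^2}\,y$. Here $y$ is uniform on the sphere of $x_1^\perp$, and $\rho$ is an independent spherical coordinate in dimension $d$. Replacing $\rho$ by an independent spherical coordinate $\rho'$ in dimension $2d$ gives a uniform vector $x'$.

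Except with probability $6e^{-2\eta^2d}$, each of $|\rho|$, $|\rho'|$ and $|y\cdot\mathbf Jx_1|$ is at most $2\eta$. Both $q(x_j)$ and $q(x')$ are then within $16\eta^2$ of $q(y)$, so $q(x_j)\le q(x')+\eta/2$. Since $\beta<2\eta^2$, a union bound over $j$ shows that the event

$$
q(x_1)>3\eta,\qquad q(x_j)\le2.5\eta\ \text{ for all }j\ge2 \tag{8}
$$

has probability at least $(1-o(1))e^{-5\eta^2d}$. Independently, with probability $1-o(1)$, every unit vector of $V_2$ is within $1/d$ of a column. This follows by covering with $e^{O(d\log d)}$ caps of measure $e^{-O(d\log d)}$. Assume both events.

*The weights.* For $x$ in cluster 1, let $w(x)$ be the probability that $|\phi\cdot x|$ exceeds $|\phi\cdot y|$ for all columns $y$ of cluster 2. Then $\mu(x)\le w(x)\le p_1$. The largest $(\phi\cdot y)^2$ lies between $(1-d^{-2})\|\mathbf P_2\phi\|^2$ and $\|\mathbf P_2\phi\|^2$.

If $v$ is the unit vector along $\mathbf P_2x$, then $xx^T-vv^T$ has nonzero eigenvalues $\pm\sigma$. The plane of $x$ and $v$ is orthogonal to the other $d-1$ directions of $V_2$. With $Z$ an independent standard normal variable, it follows that

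$$
\mathbb P[\sigma Z^2>\chi^2_d]\le w(x)\le\mathbb P\big[(\sigma+d^{-2})Z^2>(1-d^{-2})\chi^2_{d-1}\big].
$$

Both bounds increase with $\sigma$. They are measures of pairs of spherical caps, and for fixed $\sigma$ each equals

$$
\Big(\frac{\sigma}{1+\sigma}\Big)^{d/2}e^{o(d)}=e^{-dF(q)+o(d)} .
$$

In particular $p_1\le n_12^{-d/2+o(d)}<1/2$, so $p_{\min}=p_1\ge e^{-dF(3\eta)-o(d)}$.

The other factors in (1) are polynomial in $d$, so $n\le e^{dF(3\eta)+o(d)}$. By (8), the probability of drawing any of $x_2,\dots,x_{n_1}$ is at most

$$
n\,n_1e^{-dF(2.5\eta)+o(d)}\to0 .
$$

Without these columns the sample has rank at most $d+1<r$. The failure probability is therefore at least $(1-o(1))e^{-5\eta^2d}$, whereas $2\delta+2\sum_in_i^{-3}\le6e^{-5.7\eta^2d}$. ∎

### E. Balanced sketching

The other guarantees of [1] follow quickly.

*Sampling probabilities* [1, Lemma 5]. For $\lambda>0$, let $p(\lambda,s)$ be the probability that $\|\mathbf P\phi\|^2>(1+\lambda)\max_k\|\mathbf P_k\phi\|^2$. For large $m$ we have $1-\epsilon^2\ge1/(1+\lambda)$, and (4) holds with probability at least $1-m^{-3}$ whatever the subspaces are. For $d=1$, it always holds with $\epsilon=0$. Averaging over the data gives $\mathbb E\,p\ge(1-m^{-3})\,p(\lambda,s)$. Since also $p>0$, we get $\mathbb E\,p>(1-\delta)\,p(\lambda,s)$ for large $m$, regardless of the other populations.

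*Two arcs* [1, Lemmas 2 and 3]. Let $X_i$ count the draws from cluster $i$. If $np_i\ge2\ell+3\log(4/\delta)$, then

$$
\mathbb P[X_i<\ell]\le2^\ell\,\mathbb E\,2^{-X_i}\le e^{\ell-np_i/2}\le\delta/2 .
$$

For RIS, substitute $p_i=n_i/N_2$. For SRS, identify antipodal points to obtain a circle of length $\pi$. Let $L_1,L_2$ be the lengths of the two disjoint arcs, measured between their extreme columns. Each cluster receives its own arc and half of both gaps, so $p_{\min}=(\pi-|L_1-L_2|)/(2\pi)$. A union bound over the two clusters gives both lemmas.

### F. Discussion and conclusion

The spanning guarantee reduces to collecting $r$ coupons, each of probability at least $p_{\min}/(2d)$. For RIS this needs only general position, so the argument also proves [2, Lemma 8]. For SRS, a cluster's weight must also be spread over its columns. Lemma 2 provides this above a threshold $n_0(d)$, and Lemma 3 shows that the threshold must grow at least exponentially. We have not determined its optimal growth.
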